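\documentclass{article}

\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\nT}{\lfloor nT\rfloor}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
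\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example}

\newcommand{\proofend}{\hfill$\square$}

\begin{document}

\begin{center}
 {\bfseries\Large A note on the diffusion approximation\\[1mm]
  of random step processes} \\[5mm]
 {\sl Claude. Autonomous unpublished manuscript.}
\end{center}

\begin{abstract}
A short direct proof is given for the theorem of Isp\'any and Pap on
convergence of the step processes of an adapted triangular array to a diffusion
process with continuous, possibly time dependent coefficients.
One elementary estimate for a bounded exponential martingale yields both
tightness and the equation of the limit.
No limit theorem for martingales or semimartingales is used.

The limit equation is assumed to have a unique weak solution in either of two
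customary senses: it is solvable from later starting times as well (which the
original proof uses implicitly), or uniqueness holds among possibly exploding
solutions.
An example shows that the statement is false if neither is required.
\end{abstract}

\section{Introduction}

The purpose of this note is to give a simple proof of the diffusion
approximation theorem of Isp\'any and Pap \cite[Theorem 2.1]{IP} and of its
Lindeberg type version (see Theorem \ref{Main} and Corollary \ref{Lindeberg}).
The theorem assumes no moments and no dependence structure for the array, and no
growth, Lipschitz or ellipticity condition for the continuous coefficients of
the limit equation.
In \cite{IP} it is deduced from Jacod and Shiryaev \cite[Theorem IX.3.39]{JS},
so the real work is done by the general theory of tightness and identification
of limits for semimartingales.

Direct proofs are known for related results.
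The closest one is that of Ethier and Kurtz \cite[Theorem 7.4.1]{EK}, for time
homogeneous limits and under moment conditions on the largest jumps.
There the process is split into a drift and a martingale, tightness comes from a
criterion involving conditional moments, the limit is identified with the help
of uniform integrability, and the localization needs levels at which exit times
are almost surely continuous.
(Whitt \cite{W} gives a detailed account of such arguments for Brownian limits.)
Stroock and Varadhan \cite[Section 11.2]{SV} and Krylov and Liptser \cite{KL}
expand smooth test functions along the approximating processes, and use that the
drift accumulates at a locally bounded rate.
This may fail in the present setting, where the conditional means can be of
order $n^{-1/2}$ and cancel each other, see \cite[Example 2.3]{IP}.

We use instead that logarithms of conditional Laplace transforms add up.
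For small increments their sum is determined, up to a negligible error, by the
sum of the conditional means and the sum of the conditional variances, and these
are exactly the quantities appearing in the assumptions.
After one stopping, we get a bounded martingale whose logarithm differs from a
fixed functional of the path and the stopping time by at most a deterministic
null sequence, see \eqref{Key}.
Doob's inequality for this martingale gives tightness, and bounded convergence
identifies the limit.
Thus the step processes need not be decomposed, and we need no tightness
criterion of Aldous--Kurtz--Rebolledo type, no uniform integrability estimate
and no continuity of exit times.

The tools are classical, and our contribution is the way they are combined.
The exponential form of the martingale problem and the pasting of solutions are
due to Stroock and Varadhan \cite[Theorems 4.2.1 and 6.1.2]{SV}.
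Lemma \ref{Paste} is a form of the usual local uniqueness argument (compare
\cite[Theorem 4.6.1]{EK}), proved here for completeness, and the removal of the
stopping is in the spirit of \cite[Lemma 11.1.1]{SV}.
Products of conditional transforms are a standard device in central limit theory
\cite[Chapter VIII]{JS}, and exponential maximal inequalities of the kind we use
appear in Freedman \cite{F}.
Exponential martingales play a similar double role in the large deviation theory
of Puhalskii \cite{P}.

One point in the statement needs care.
In \cite{IP} the limit equation is assumed to have a unique weak solution for
every initial value at time $0$, while the proof appeals to
\cite[Theorem III.2.40]{JS}, which presupposes solutions from later starting
times too.
This is condition (S) below, and it is automatic for time homogeneous or
linearly growing coefficients.
We prove the theorem under (S), and also under the alternative convention (E)
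that uniqueness refers to solutions up to explosion.
If the assumption is read as concerning only non-exploding solutions started at
time $0$, then the statement is false (see Example \ref{Counter}).
The results of \cite{IP} on stochastic integrals are not discussed here.

\section{Continuation of stopped diffusion processes}

We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of
matrices, $\CC(\RR^d)$ for the space of continuous functions $\RR_+\to\RR^d$,
and $\DD(\RR^d)$ for the Skorokhod space.
Throughout, $\beta:\RR_+\times\RR^d\to\RR^d$ and
$\gamma:\RR_+\times\RR^d\to\RR^{d\times r}$ are continuous,
$a:=\gamma\gamma^\top$, and we consider the equation
\begin{equation}\label{SDE}
 \dd\,\cU_t=\beta(t,\cU_t)\,\dd t+\gamma(t,\cU_t)\,\dd\cW_t,\qquad t\in\RR_+,
\end{equation}
driven by an $r$-dimensional Wiener process.
A \emph{solution from} $(s,x)$ is a weak solution on $\RR_+$, with initial value
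$x$, of the equation with coefficients $\beta(s+\cdot,\cdot)$ and
$\gamma(s+\cdot,\cdot)$.
We call \eqref{SDE} \emph{uniquely solvable} if for every $x\in\RR^d$ a solution
from $(0,x)$ exists and is unique in law, and at least one of the following
holds:
\begin{enumerate}
 \item[(S)] a solution, not necessarily unique, exists from every
            $(s,x)\in\RR_+\times\RR^d$;
 \item[(E)] the uniqueness from $(0,x)$ is valid among solutions which are
            allowed to explode, as in Ikeda and Watanabe
            \cite[Section IV.2]{IW}.
\end{enumerate}

For $f\in C_c^\infty(\RR^d)$ let
$L_tf:=\beta(t,\cdot)^\top\nabla f+\frac12\tr\big(a(t,\cdot)\nabla^2f\big)$ and
\[
 N^{f,s}_t(\alpha):=f(\alpha(t))-f(\alpha(0))
   -\int_0^t(L_{s+u}f)(\alpha(u))\,\dd u,\qquad\alpha\in\CC(\RR^d).
\]
Recall that a continuous process $\cX$ with $\cX_0=x$ has the law of a solution
from $(s,x)$ if and only if all the processes $N^{f,s}(\cX)$ are martingales
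(see, e.g., Karatzas and Shreve \cite[Section 5.4]{KS}).
Recall also von Neumann's selection theorem: if $B$, $B'$ are Polish spaces,
$\Gamma\subset B\times B'$ is a Borel set which projects onto $B$, and $\mu$ is
a probability measure on $B$, then there is a Borel mapping $\psi:B\to B'$ with
$(z,\psi(z))\in\Gamma$ for $\mu$-almost all $z$ (see Kechris
\cite[Theorems 18.1 and 21.10]{K}).

\begin{Lem}\label{Paste}
Let \eqref{SDE} be uniquely solvable, and let $\cU$ be a solution with initial
law $\eta$.
Let $\cY$ be a continuous process with initial law $\eta$, let $\sigma\geq0$ be
a bounded random variable, and let $\cG_t$ be generated by $(\cY_u)_{u\leq t}$
and $\sigma\wedge t$.
Suppose that $\big(N^{f,0}_{t\wedge\sigma}(\cY)\big)_{t\in\RR_+}$ is a
$(\cG_t)$-martingale for every $f\in C_c^\infty(\RR^d)$.
Then, on an extension of the probability space, there is a process $\cX$ which
has the law of $\cU$ and coincides with $\cY$ on $[0,\sigma]$.
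\end{Lem}

\noindent
\textbf{Proof.}
Assume (S).
A law $Q$ on $\CC(\RR^d)$ is that of a solution from $(s,x)$ if and only if
$Q(\alpha(0)=x)=1$ and
\begin{equation}\label{MP}
 \int g\cdot\big(N^{f,s}_t-N^{f,s}_u\big)\,\dd Q=0
\end{equation}
for all $f$, all $u<t$, and all bounded continuous functions $g$ of the path on
$[0,u]$.
By separability, a fixed countable family of these identities suffices.
The integrand is bounded and continuous, and depends continuously on $s$ in the
supremum norm, so such triples $(s,x,Q)$ form a closed set $\Gamma$.
By the selection theorem we can therefore adjoin a process $\cY'$ which,
conditionally on $(\cY,\sigma)$, has the law of a solution from
$(\sigma,\cY_\sigma)$.
Put $\cX_t:=\cY_t$ for $t\leq\sigma$ and $\cX_t:=\cY'_{t-\sigma}$ for
$t>\sigma$.
Then
\[
 N^{f,0}_t(\cX)=N^{f,0}_{t\wedge\sigma}(\cY)+N^{f,\sigma}_{(t-\sigma)_+}(\cY').
\]
With $g$ as in \eqref{MP}, the increments of both terms over $[u,t]$ are
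orthogonal to $g(\cX)$.
Indeed, the first increment vanishes on $\{\sigma<u\}$, and
$g(\cX)\bone_{\{\sigma\geq u\}}$ is $\cG_u$-measurable.
For the second one, condition on $(\cY,\sigma)$; then $g(\cX)$ depends only on
$\cY'$ up to time $(u-\sigma)_+$.

Thus the laws of $\cX$ and $\cU$ both satisfy \eqref{MP} with $s=0$.
Since $g$ may be multiplied by a bounded continuous function of $\alpha(0)$,
their conditional laws given the initial value $x$ satisfy \eqref{MP} too, for
$\eta$-almost all $x$.
By uniqueness these conditional laws agree, hence $\cX$ has the law of $\cU$.

Under (E), apply the same argument to continuous paths in the one-point
compactification $\RR^d\cup\{\infty\}$ which are absorbed at $\infty$, with
$f(\infty):=(L_tf)(\infty):=0$.
These paths form a Borel set, so $\Gamma$ is Borel.
It contains a triple $(s,x,Q)$ for every $(s,x)$, because an equation with
continuous coefficients always has a solution up to explosion (see
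\cite[Theorem IV.2.3]{IW}, with time as an additional coordinate).
\proofend

\section{Diffusion approximation of step processes}

We use two basic facts about $\DD(\RR^d)$.
First, its topology is induced by a metric $\varrho$ such that
$\varrho(\alpha,\alpha')\leq e^{-u}$ whenever $\alpha=\alpha'$ on $[0,u)$ (take
the identity as time change in the metric of \cite[Section 3.5]{EK}).
The second is the Arzel\`a--Ascoli type criterion (see Billingsley
\cite[Theorem 15.5]{B}): if c\`adl\`ag processes $\cY^n$ are constant after a
fixed time, the sequence $(\cY^n_0)_{n\in\NN}$ is tight, and
\begin{equation}\label{Modulus}
 \lim_{m\to\infty}\limsup_{n\to\infty}
 \PP\Big(\sup_{|t-s|\leq1/m}\|\cY^n_t-\cY^n_s\|>\theta\Big)=0
 \qquad\text{for all $\theta>0$,}
\end{equation}
then $(\cY^n)_{n\in\NN}$ is tight and its limit points are continuous processes.

\begin{Lem}\label{Cumulant}
If $\xi$ is a real random variable with $|\xi|\leq c$, then
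\[
 \big|\log\EE e^\xi-\EE\xi-\tfrac12\Var\xi\big|\leq(e^{2c}-1)\Var\xi.
\]
\end{Lem}

\noindent
\textbf{Proof.}
For $\varphi(u):=\log\EE e^{u\xi}$ we have $\varphi(0)=0$, $\varphi'(0)=\EE\xi$
and $\varphi''(u)=\min_{y\in\RR}\EE\big((\xi-y)^2e^{u\xi-\varphi(u)}\big)$.
If $u\in[0,1]$, then the weight $e^{u\xi-\varphi(u)}$ lies between $e^{-2c}$ and
$e^{2c}$, hence $|\varphi''(u)-\Var\xi|\leq(e^{2c}-1)\Var\xi$.
Now apply Taylor's formula.
\proofend

\begin{Thm}\label{Main}
Let $\beta$ and $\gamma$ be continuous, let \eqref{SDE} be uniquely solvable
(with either \textup{(S)} or \textup{(E)}), and let $\cU$ be a solution with
initial law $\eta$.
For $n\in\NN$, consider random vectors $(U^n_k)_{k\in\ZZ_+}$ in $\RR^d$ adapted
to a filtration $(\cF^n_k)_{k\in\ZZ_+}$, and put
$\cU^n_t:=\sum_{k=0}^{\nt}U^n_k$.
Fix a continuous, compactly supported $h:\RR^d\to\RR^d$ which is the identity
near $0$.
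If $U^n_0\distr\eta$ and, for all $T>0$ and $\theta>0$,
\begin{enumerate}
 \item[\textup{(i)}]
  $\sup\limits_{t\in[0,T]}
   \Big\|\sum\limits_{k=1}^{\nt}\EE(h(U^n_k)\mid\cF^n_{k-1})
         -\int_0^t\beta(s,\cU^n_s)\,\dd s\Big\|\stoch0$,
 \item[\textup{(ii)}]
  $\sup\limits_{t\in[0,T]}
   \Big\|\sum\limits_{k=1}^{\nt}\Var(h(U^n_k)\mid\cF^n_{k-1})
         -\int_0^ta(s,\cU^n_s)\,\dd s\Big\|\stoch0$,
 \item[\textup{(iii)}]
  $\sum\limits_{k=1}^{\nT}\PP(\|U^n_k\|>\theta\mid\cF^n_{k-1})\stoch0$,
\end{enumerate}
then $\cU^n\distr\cU$ in $\DD(\RR^d)$.
\end{Thm}

\noindent
\textbf{Proof.}
Fix $R\in\NN$, and let $C$ be a bound for $\|\beta\|$ and $\|a\|$ on
$[0,R]\times\{x:\|x\|\leq R\}$.
A subscript $k$ on $\PP$, $\EE$ or $\Var$ indicates conditioning on $\cF^n_k$.

\smallskip
\emph{Stopping.}
For $\vare>0$ put $V_k:=U^n_k\bone_{\{\|U^n_k\|\leq\vare\}}$,
$p_k:=\PP_{k-1}(\|U^n_k\|>\vare)$ and
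\begin{align*}
 \Delta^n_k(\vare):={}&
  \bigg\|\sum_{j=1}^k\EE_{j-1}V_j-\int_0^{k/n}\beta(s,\cU^n_s)\,\dd s\bigg\|\\
 &+\bigg\|\sum_{j=1}^k\Var_{j-1}V_j-\int_0^{k/n}a(s,\cU^n_s)\,\dd s\bigg\|
  +\sum_{j=1}^kp_j.
\end{align*}
Note that $\Delta^n_k(\vare)$ is $\cF^n_{k-1}$-measurable.
For small $\vare$ we have $V_k=h(U^n_k)\bone_{\{\|U^n_k\|\leq\vare\}}$.
Hence, with $K:=\sup\|h\|$, the conditional means of $V_k$ and $h(U^n_k)$ differ
by at most $Kp_k$, and their conditional variances by at most $3K^2p_k$.
So (i)--(iii) give
\begin{equation}\label{Errors}
 \max_{k\leq nR}\Delta^n_k(\vare)\stoch0
 \qquad\text{for all sufficiently small $\vare>0$.}
\end{equation}
Choose $\vare_n\downarrow0$ so slowly that
$\PP\big(\max_{k\leq nR}\Delta^n_k(\vare_n)>\vare_n\big)\to0$, and take
$\vare=\vare_n$ from now on.
Let $\kappa$ be the first $k\in\ZZ_+$ at which one of the events
\begin{equation}\label{Stop}
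 \big\{\tfrac kn+\|\cU^n_{k/n}\|\geq R\big\},\qquad
 \big\{\Delta^n_{k+1}(\vare_n)>\vare_n\big\},\qquad
 \big\{k\geq1,\ \|U^n_k\|>\vare_n\big\}
\end{equation}
occurs.
This is a stopping time, $\kappa\leq nR$, and $\Delta^n_k(\vare_n)\leq\vare_n$
for all $k\leq\kappa$.
Put
\[
 \sigma_n:=\frac\kappa n,\qquad
 \cY^n_t:=U^n_0+\sum_{k=1}^{\nt\wedge\kappa}V_k.
\]
For $t<\sigma_n$ we have $\cY^n_t=\cU^n_t$ and $\|\cY^n_t\|<R$.
Consequently $\|\cY^n_t-\cY^n_0\|\leq2R+\vare_n$ for all $t$.

Since $\{k\leq\kappa\}\in\cF^n_{k-1}$, the probability that the third event in
\eqref{Stop} occurs at $\kappa$ is at most
$\EE\sum_{k=1}^\kappa p_k\leq\vare_n$.
If the second event occurs at $\kappa$ and the first does not, then
$\kappa+1\leq nR$, so the probability of this tends to $0$ by the choice of
$\vare_n$.
Therefore
\begin{equation}\label{Exit}
 \PP\big(\sigma_n+\|\cY^n_{\sigma_n}\|\geq R\big)\to1.
\end{equation}

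\smallskip
\emph{The exponential martingale.}
For $\lambda\in\RR^d$, the product
\[
 \cZ^{n,\lambda}_t:=\prod_{k=1}^{\nt\wedge\kappa}
   \frac{e^{\lambda^\top V_k}}{\EE_{k-1}e^{\lambda^\top V_k}},
 \qquad t\in\RR_+,
\]
is a positive $(\cF^n_{\nt})$-martingale.
For $\alpha\in\DD(\RR^d)$ and $u\in[0,R]$ define
\[
 \Phi^\lambda_t(\alpha,u):=\lambda^\top\big(\alpha(t\wedge u)-\alpha(0)\big)
 -\int_0^{t\wedge u}
   \big(\lambda^\top\beta+\tfrac12\lambda^\top a\lambda\big)(s,\alpha(s))\,\dd s.
\]
We claim that there are constants $r_n(\lambda)\to0$ such that, almost surely,
\begin{equation}\label{Key}
 \sup_{t\in\RR_+}
 \big|\log\cZ^{n,\lambda}_t-\Phi^\lambda_t(\cY^n,\sigma_n)\big|
 \leq r_n(\lambda).
\end{equation}
Indeed,
$\sum_{k=1}^\kappa\Var_{k-1}(\lambda^\top V_k)\leq\|\lambda\|^2(CR+\vare_n)$.
So by Lemma \ref{Cumulant}, applied to conditional laws, replacing each
$\log\EE_{k-1}e^{\lambda^\top V_k}$ by
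$\lambda^\top\EE_{k-1}V_k+\frac12\lambda^\top(\Var_{k-1}V_k)\lambda$ causes a
total error of at most
$(e^{2\|\lambda\|\vare_n}-1)\|\lambda\|^2(CR+\vare_n)$.
Replacing the resulting sums by the integrals up to $t\wedge\sigma_n$ causes a
further error of at most $(\|\lambda\|+\|\lambda\|^2)(\vare_n+C/n)$, because
$\Delta^n_{\nt\wedge\kappa}(\vare_n)\leq\vare_n$.

\smallskip
\emph{Tightness.}
Let $m\in\NN$, let $v$ be one of the $2d$ signed coordinate unit vectors, and
take $\lambda=\sqrt m\,v$.
On a time interval $[s,s+1/m]$ the integral in $\Phi^\lambda_t(\cY^n,\sigma_n)$
changes by at most $2C$.
Hence, as soon as $r_n(\lambda)\leq1$, \eqref{Key} gives
\[
 \log\big(\cZ^{n,\lambda}_t/\cZ^{n,\lambda}_s\big)
 \geq\sqrt m\,v^\top(\cY^n_t-\cY^n_s)-2C-2,\qquad t\in[s,s+1/m].
\]
The ratio on the left is a positive martingale in $t\geq s$ with mean $1$, so by
Doob's maximal inequality
\[
 \PP\Big(\sup_{t\in[s,s+1/m]}v^\top(\cY^n_t-\cY^n_s)>\theta\Big)
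 \leq e^{2C+2-\theta\sqrt m}.
\]
Summing over $v$ and $s=0,\frac1m,\dots,R-\frac1m$, we get
\[
 \limsup_{n\to\infty}
 \PP\Big(\sup_{|t-s|\leq1/m}\|\cY^n_t-\cY^n_s\|>3\sqrt d\,\theta\Big)
 \leq2dRm\,e^{2C+2-\theta\sqrt m},
\]
and \eqref{Modulus} follows.
Thus every subsequence has a further subsequence along which
$(\cY^n,\sigma_n)\distr(\cY,\sigma)$ in $\DD(\RR^d)\times[0,R]$, where $\cY$ is
continuous and has initial law $\eta$.

\smallskip
\emph{Identification.}
We work along such a subsequence.
Skorokhod convergence to a continuous function is locally uniform, so all
functionals used below are almost surely continuous at $(\cY,\sigma)$.
In particular, \eqref{Exit} yields $\sigma+\|\cY_\sigma\|\geq R$ a.s.
For $s_1,\dots,s_l\leq s<t$ and a bounded continuous function $g$ we have
\[
 \EE\Big(g(\cY^n_{s_1},\dots,\cY^n_{s_l},\sigma_n\wedge s)
         \big(\cZ^{n,\lambda}_t-\cZ^{n,\lambda}_s\big)\Big)=0,
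\]
since the first factor is $\cF^n_{\lfloor ns\rfloor}$-measurable.
The variables $\Phi^\lambda_t(\cY^n,\sigma_n)$ are bounded by a constant
independent of $n$ and $t$, so by \eqref{Key} we may pass to the limit.
We find that
\[
 \exp\Phi^\lambda_t(\cY,\sigma)
 =\exp\big(\lambda^\top\cM_t-\tfrac12\lambda^\top\cA_t\lambda\big),
 \qquad t\in\RR_+,
\]
is a martingale for the filtration $(\cG_t)$ of Lemma \ref{Paste}, where
\[
 \cM_t:=\cY_{t\wedge\sigma}-\cY_0-\int_0^{t\wedge\sigma}\beta(s,\cY_s)\,\dd s,
 \qquad
 \cA_t:=\int_0^{t\wedge\sigma}a(s,\cY_s)\,\dd s.
\]
Both $\cM_t$ and $\cA_t$ are bounded, being limits in law of uniformly bounded
variables.
We may therefore differentiate the martingale identity once and twice at
$\lambda=0$, which shows that $\cM$ and $\cM\cM^\top-\cA$ are continuous
martingales.
By It\^o's formula,
$N^{f,0}_{t\wedge\sigma}(\cY)=\int_0^t\nabla f(\cY_s)^\top\dd\cM_s$ is a
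martingale for every $f\in C_c^\infty(\RR^d)$.
Lemma \ref{Paste} now provides a process $\cX$ with the law of $\cU$ such that
$\cX=\cY$ on $[0,\sigma]$.
In particular,
\[
 \sigma\geq\tau_R(\cX),\qquad\text{where}\quad
 \tau_R(\alpha):=\inf\{t\in\RR_+:t+\|\alpha(t)\|\geq R\}.
\]

\smallskip
\emph{Conclusion.}
Let $F:\DD(\RR^d)\to\RR$ be bounded and $1$-Lipschitz for $\varrho$.
Since $\cU^n=\cY^n$ on $[0,\sigma_n)$ and $\cY=\cX$ on $[0,\sigma]$,
\[
 |\EE F(\cU^n)-\EE F(\cU)|
 \leq\EE e^{-\sigma_n}+|\EE F(\cY^n)-\EE F(\cY)|+\EE e^{-\sigma},
\]
and along our subsequence the right hand side tends to
$2\EE e^{-\sigma}\leq2\EE e^{-\tau_R(\cU)}$.
The last bound does not depend on the subsequence, hence for the whole sequence
\[
 \limsup_{n\to\infty}|\EE F(\cU^n)-\EE F(\cU)|\leq2\EE e^{-\tau_R(\cU)}.
\]
As $R\to\infty$, we have $\tau_R(\cU)\to\infty$ a.s., because $\cU$ is
continuous.
Thus $\EE F(\cU^n)\to\EE F(\cU)$ for every bounded Lipschitz function $F$, that
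is, $\cU^n\distr\cU$.
\proofend

\begin{Cor}\label{Lindeberg}
Suppose that $\EE(\|U^n_k\|^2\mid\cF^n_{k-1})<\infty$ for $n,k\in\NN$.
Then Theorem \ref{Main} remains valid if $h(U^n_k)$ is replaced by $U^n_k$ in
\textup{(i)} and \textup{(ii)}, and \textup{(iii)} is replaced by
\[
 \sum_{k=1}^{\nT}
 \EE\big(\|U^n_k\|^2\bone_{\{\|U^n_k\|>\theta\}}\mid\cF^n_{k-1}\big)\stoch0.
\]
\end{Cor}

\noindent
\textbf{Proof.}
Conditions (i)--(iii) were used only to obtain \eqref{Errors}.
Fix $\vare>0$, and put $V'_k:=U^n_k-V_k$ and $\ell_k:=\EE_{k-1}\|V'_k\|^2$, so
that $\sum_{k=1}^{nR}\ell_k\stoch0$.
We have $p_k\leq\ell_k/\vare^2$ and $\|\EE_{k-1}V'_k\|\leq\ell_k/\vare$.
Since $V_k(V'_k)^\top=0$,
\[
 \|\Var_{k-1}U^n_k-\Var_{k-1}V_k\|
 \leq\|\Var_{k-1}V'_k\|+2\|\EE_{k-1}V_k\|\,\|\EE_{k-1}V'_k\|\leq3\ell_k.
\]
So \eqref{Errors} holds again.
\proofend

\begin{Ex}\label{Counter}
We show that Theorem \ref{Main} fails if one assumes only that for each
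$x\in\RR^d$ there is exactly one non-exploding solution from $(0,x)$.

Let $d=r=1$.
Take a continuous function $b$ which vanishes on $(-\infty,0]$, is positive on
$(0,\infty)$, and satisfies
\[
 \int_0^\infty\frac{\dd x}{b(x)}=\frac12,\qquad
 b(m\pi)\to0\quad\text{as $m\to\infty$, $m\in\NN$.}
\]
A suitable multiple of $\sqrt x\,(1+x^4\sin^2x)/(1+x)$, $x>0$, will do, since
the integral of its reciprocal over $\{|x-m\pi|\leq\pi/2\}$ is $O(m^{-3/2})$.
Put $\beta(t,x):=(t-1)b(x)$ and $\gamma:=0$, so that \eqref{SDE} is an ordinary
differential equation.
The function $H(x):=\int_0^x\dd y/b(y)$ maps $\RR_+$ bijectively onto
$[0,\frac12)$, and $H(x(t))-\frac12(t-1)^2$ is constant on every interval on
which a solution $x(\cdot)$ is positive.

A solution which takes a negative value is constant.
A nonnegative solution on $\RR_+$ is nonincreasing on $[0,1]$, so there it is
given by $H(x(t))=\big(H(x(0))-t+\frac12t^2\big)_+$, and it reaches $0$ before
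time $1$.
It then has to stay at $0$.
Otherwise, being nondecreasing on $[1,\infty)$, it would eventually be positive,
and $H(x(t))$ would be unbounded.
Hence each initial value gives exactly one solution on $\RR_+$, and the initial
value $0$ gives $\cU=0$.

However, $z(t):=H^{-1}\big(\frac12((t-1)_+)^2\big)$, $t\in[0,2)$, is a solution
which starts at $0$ and explodes at time $2$.
Let $z_m$ follow $z$ up to the level $m\pi$ and stay there afterwards.
Then
\[
 \sup_{t\in[0,T]}\Big|z_m(t)-\int_0^t\beta(s,z_m(s))\,\dd s\Big|
 \leq T^2b(m\pi)\to0\qquad\text{as $m\to\infty$.}
\]
The functions $z_m$ and $b\circ z_m$ are uniformly continuous on $\RR_+$.
Choose $m(n)\to\infty$ so slowly that the moduli of continuity of $z_{m(n)}$ and
$b\circ z_{m(n)}$ at $1/n$ tend to $0$, and put $\cU^n_t:=z_{m(n)}(\nt/n)$.
Then $U^n_0=0$, and the increments $U^n_k$ are deterministic and tend to $0$
uniformly in $k$.
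So (ii) and (iii) hold, and (i) follows from the last display.
Nevertheless $\cU^n_2=m(n)\pi\to\infty$, and $\cU^n$ does not converge to $\cU$.
\end{Ex}

\end{document}
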